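# How Many Groups Can a Panel Refute? A Sharp Threshold for Testing the Grouping Assumption

Claude

*Autonomous unpublished manuscript*

**Abstract**

Grouped fixed effects models assume that $N$ unobserved time paths take at most $G$ distinct values. We determine for which $G$ this can be refuted when the paths in fact depend smoothly on a $d$-dimensional type with a smooth positive density on a bounded convex set. Suppose that $T$ grows as a power of $N$ and that $T^{d/2}$ is smaller than $N$ by a power. There is then a sharp threshold $G^*$ of order $(T\log N)^{d/2}$, whose leading constant we identify. A polynomial-time pairwise differencing test consistently rejects every $G\le(1-\varepsilon)G^*$ without knowing the paths or the error distributions. Its size vanishes uniformly, without group separation, provided that no unit is isolated and the errors are light-tailed, rapidly mixing and independent across units. Under i.i.d. Gaussian errors, no test has nontrivial power when $G\ge(1+\varepsilon)G^*$.

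**Keywords:** panel data, grouped fixed effects, specification testing, deconvolution

**JEL Codes:** C12, C14, C23.

## 1 Introduction

Consider the panel model

$$y_{it}=x_{it}'\theta^0+\mu_{it}+v_{it},\qquad i=1,\dots,N,\quad t=1,\dots,T,\tag{1.1}$$

and let $G^0$ be the number of distinct paths $\mu_i=(\mu_{i1},\dots,\mu_{iT})'$. The grouped fixed effects model of Bonhomme and Manresa (2015) assumes that $G^0$ is small. Mugnier (2022) estimates it by pairwise differencing, with no prior bound on $G^0$, and closes by asking whether that approach can yield a test of the grouping assumption.

The natural alternative is continuous heterogeneity, $\mu_{it}=h_t(\lambda_i)$, where $\lambda_i\in\mathbb R^d$ has a density and the functions $h_t$ are unknown. It covers interactive effects (Bai, 2009) and nonseparable effects (Bonhomme et al., 2022; Freeman and Weidner, 2023). Sufficiently many groups can imitate any such model. The question is therefore how many groups the data can rule out.

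Under Assumptions 1 and 2 below, which impose growth, mixing and smoothness conditions and exclude isolated units, the answer is

$$G^*=\kappa_d\,\mathrm{Vol}\,\Big(\frac{TL}{4\pi^2\sigma^2}\Big)^{d/2},\qquad L=\log\frac{N}{T^{d/4}}.\tag{1.2}$$

Here $\mathrm{Vol}$ is the volume of the manifold of possible paths, $\sigma^2$ bounds the long-run error variance, and $\kappa_d$ depends only on $d$, with $\kappa_1=1$. We construct a lower confidence bound for $G^0$ that is uniformly valid and reaches $(1-\varepsilon)G^*$ under the alternative. With i.i.d. Gaussian errors, no procedure can refute $(1+\varepsilon)G^*$ groups, even if it is given $h$, $\sigma$ and the density of types. To first order, not knowing them costs nothing.

The threshold lies well beyond the reach of classification. Differences between two units' estimated types are uniformly reliable only to order $(\log N/T)^{1/2}$, and only $O((T/\log N)^{d/2})$ points with that spacing fit on the manifold. The threshold $G^*$ is larger by a factor $(\log N)^d$. Our test counts the pairs whose paths are closer than the noise level, without finding out which pairs they are. Tetrad differences estimate each unit's noise variance, and variances turn out to suffice for deconvolving the count, whatever the shape of the error distributions.

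Existing panel tests address other questions. Lu and Su (2017) test for a fixed number of separated slope groups, Patton and Weller (2023) test for a single cluster, and Pigini et al. (2023) use grouped estimators to test standard fixed effects specifications.

The closest results concern mixtures with known noise. Donoho (1988) gives one-sided inference on the number of components, and Gassiat and Naulet (2026) estimate the order of separated Gaussian mixtures. Ma et al. (2024) find, up to constant factors, how many components are needed to approximate a univariate Gaussian mixture. Their rate corresponds to the order $\sqrt{T\log N}$ in (1.2) for one known factor and known Gaussian noise. We obtain the exact testing threshold in every dimension, and attain it with unknown nonlinear paths and unknown, heteroskedastic, serially dependent errors.

Several ingredients are borrowed. Matching on a tetrad-type distance appears in Zhang et al. (2017) and Mugnier (2022), and Bunea et al. (2020) and Zeleneev (2020) use it to remove noise variances. The pair count combines heteroskedastic deconvolution (Delaigle and Meister, 2008) with quadratic functional estimation (Butucea, 2007). The link between band-limited sampling and lattice packing goes back to Petersen and Middleton (1962), and our bound on $\kappa_d$ adapts Delsarte et al. (1977) and Cohn and Elkies (2003). The impossibility proof uses local moment matching (Zhang, 2009) and the second-moment method (Ingster and Suslina, 2003).

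Section 2 treats the model without covariates, Section 3 adds covariates, and Section 4 concludes. Proofs are in the Appendix.

**Notation.** For $a\in\mathbb R^T$, let $\|a\|_T^2=T^{-1}\sum_ta_t^2$. The symbol $|\cdot|$ denotes a Euclidean norm, a volume or a cardinality, and $\|\cdot\|$ denotes the operator norm of a matrix. In $\mathbb R^d$, $B_r$ is the centered ball of radius $r$ and $C_R$ is the centered open cube of side $R$. The Fourier transform of a function is $\widehat\varphi(\xi)=\int\varphi(x)e^{-2\pi\mathrm i\xi'x}dx$. We write "w.p.a.1" for "with probability approaching one".

## 2 The Case Without Covariates

### 2.1 Model

Let $y_{it}=\mu_{it}+v_{it}$, fix $d\ge1$, and let $T$ grow with $N$. The maintained assumption treats $\mu$ as nonrandom.

**Assumption 1** *For constants $M\ge1$ and $\eta\in(0,1/2)$:*

*(a) $T\ge N^\eta$ and $T^{d/2}\le N^{1-\eta}$.*

*(b) The processes $\{v_{it}\}_t$ are independent across $i$ and have mean zero. They satisfy $\Pr(|v_{it}|>m)\le Me^{-m^\eta}$ for all $m>0$, and their $\beta$-mixing coefficients at lag $s$ are at most $Me^{-s^\eta}$.*

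*(c) $|\mu_{it}|\le M$, and for each $i$ there are three other units $j$ with $\|\mu_i-\mu_j\|_T\le T^{-\eta}$.*

Part (a) implies $\frac12\log N\le L\le\log N$. Part (b) allows a different nonstationary error process for each unit. Compared with Mugnier's (2022) Assumption 3, it asks for $\beta$-mixing instead of strong mixing, and for independence across units instead of zero correlation. Part (c) holds whenever all groups have at least four members, as he assumes. No separation is required. "Uniformly" will mean uniformly over all models satisfying Assumption 1 with given $(M,\eta)$.

The alternative is as follows.

**Assumption 2** *Assumptions 1(a)–(b) hold, $\mu_{it}=h_t(\lambda_i)$, and:*

*(a) The $\lambda_i$ are i.i.d. and independent of the errors. They have a fixed density $p$ on a bounded convex open set $S\subset\mathbb R^d$, and $p$ is positive and $C^\infty$ on $\overline S$.*

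*(b) On a compact convex neighborhood $S'$ of $\overline S$, the $h_t$ and their derivatives of each order are bounded uniformly in $t$ and $N$. For some $c>0$, $h=(h_1,\dots,h_T)'$ satisfies $\|h(\lambda)-h(\lambda')\|_T\ge c|\lambda-\lambda'|$ on $S'$.*

*(c) For a constant $\sigma>0$, $\mathrm{Var}(\sum_ta_tv_{it})\le\sigma^2\sum_ta_t^2$ for all $i$ and all $a\in\mathbb R^T$.*

In (1.2), we set

$$\Gamma(\lambda)=\frac1T\sum_t\nabla h_t(\lambda)\nabla h_t(\lambda)',\qquad \mathrm{Vol}=\int_S\sqrt{\det\Gamma(\lambda)}\,d\lambda .$$

If $h_t(\lambda)=\lambda'f_t$ with $T^{-1}\sum_tf_tf_t'=I_d$, then $\mathrm{Vol}=|S|$.

It remains to define $\kappa_d$. Call a positive measure $\Pi$ on $\mathbb R^d$ a *rule* if $\int\varphi\,d\Pi=\int\varphi\,dx$ for every Schwartz function $\varphi$ such that $\widehat\varphi$ is supported in the open unit ball. Let $m(R)$ be the least number of support points that a rule can have in $C_R$. Translates of rules are rules, so $m(R)\ge\lfloor R/R'\rfloor^dm(R')$. Hence we may define

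$$\kappa_d=\lim_{R\to\infty}m(R)/R^d=\sup_{R>0}m(R)/R^d.$$

**Proposition 2.1** *The constant $\kappa_d$ is at most the covolume of any lattice whose nonzero vectors have length at least one. It is at least $\widehat f(0)/f(0)$ for any nonzero real even Schwartz function $f$ with $\widehat f\ge0$ and $f\le0$ outside the unit ball. In particular $0<\kappa_d\le1$, and*

$$\kappa_1=1,\quad 0.8660\le\kappa_2\le\tfrac{\sqrt3}2,\quad 0.671\le\kappa_3\le0.708,\quad\kappa_8=2^{-4},\quad\kappa_{24}=2^{-24}.$$

The planar certificate in the preprint OpenAI (2026) would give $\kappa_2=\sqrt3/2$ exactly. We do not use it.

### 2.2 A Pairwise Differencing Test

Fix $\varepsilon\in(0,1)$ and put

$$\tau=1/\log N,\qquad r=\tau^2,\qquad J=\lceil\log N\rceil,\qquad\ell=\lceil e^{\sqrt{\log N}}\rceil.$$

Let $\phi\ge0$ be smooth, radial, nonincreasing in the radius, and positive exactly on the open ball of radius $1/2$, with $\int\phi^2=1$. Put $\psi=\widehat\phi^{\,2}$. Then $\psi\ge0$, $\int\psi=1$ and $\psi(0)>0$. Its transform $\widehat\psi=\phi*\phi$ is nonincreasing in the radius and positive exactly on the open unit ball.

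The statistic is computed in five steps.

**1. Splitting.** Draw $\lceil\sqrt N\rceil$ training units at random, and let $\mathcal R$ be the set of remaining units. Call the first $\ell$ units of $\mathcal R$ *anchors*, and let $I$ be the rest of $\mathcal R$. Cut time into blocks of $\ell^2$ periods separated by gaps of $\ell$ periods, discarding any remainder. Independently put each block in the pilot set $\mathcal A$ with probability $\tau$, and in the main set $\mathcal B$ otherwise.

**2. Projection.** Let the $T\times J$ matrix $F$, with rows $F_t'$ and $F'F=TI_J$, contain the leading right singular vectors of the training data. Put $w_t=F_t\mathbb 1\{|F_t|\le\ell\}$. For $i\in\mathcal R$ and each block $b$, define

$$u_{ib}=\sum_{t\in b}w_ty_{it},\qquad \tilde z_i=\frac1{\tau T}\sum_{b\in\mathcal A}u_{ib},\qquad\hat z_i=\frac1{(1-\tau)T}\sum_{b\in\mathcal B}u_{ib}.$$

**3. Tetrad matching.** Let $S_{ijkl}=(\tau T)^{-1}\sum_t(y_{it}-y_{jt})(y_{kt}-y_{lt})$, summing over pilot periods. Let $j(i)\in\mathcal R\setminus\{i\}$ minimize the maximum of $|S_{ijkl}|$ over distinct $k,l\in\mathcal R\setminus\{i,j\}$. Let $\hat V_i$ be the symmetric part of

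$$\frac1{\tau(1-\tau)T}\sum_{b\in\mathcal A}(u_{ib}-u_{j(i)b})u_{ib}'.$$

Put $\hat\sigma^2=\max\{\tau,\max_i\|\hat V_i\|\}$ and $\omega=(1-\varepsilon)\sqrt{TL}/(2\pi\hat\sigma)$.

**4. Pair counts.** For each anchor $a$, let $I_a=\{i\in I:|\tilde z_i-\tilde z_a|\le r\}$ and $n_a=|I_a|$. Let the $J\times d$ matrix $O_a$ contain the leading orthonormal eigenvectors of $\sum_{a'}(\tilde z_{a'}-\tilde z_a)(\tilde z_{a'}-\tilde z_a)'$, summing over anchors with $|\tilde z_{a'}-\tilde z_a|\le r$. Compute

$$\hat Q_a=\frac{\omega^d\psi(0)}{n_a}+\frac1{n_a^2}\sum_{i\ne j\in I_a}\int\widehat\psi(\xi/\omega)\cos\big(2\pi\xi'O_a'(\hat z_i-\hat z_j)\big)\,e^{2\pi^2\xi'O_a'(\hat V_i+\hat V_j)O_a\xi/T}d\xi .$$

**5. Aggregation.** Let $k_i$ be the number of anchors $a$ with $|\tilde z_i-\tilde z_a|\le(1+\tau)r$. Summing over anchors with $n_a\ge N/\ell$ and $\hat Q_a>0$, set

$$\hat G=\sum_a\frac{\hat G_a}{\max_{i\in I_a}k_i},\qquad \hat G_a=(1-\varepsilon)\,\omega^d\max\Big\{\frac{\psi(0)}{\hat Q_a},\ \kappa_d|B_r|\,\mathbb 1\{|B_r|\hat Q_a\le1+\tau\}\Big\}.$$

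The test rejects $H_0:G^0\le G$ when $\hat G>G$. It requires spectral decompositions, $O(N^4T)$ operations for the tetrads, and at most $\ell N^2$ integrals in fixed dimension.

To interpret $\hat Q_a$, let $z_i$ be $\hat z_i$ with $y_{it}$ replaced by $\mu_{it}$, and define

$$Q_a=\frac1{n_a^2}\sum_{i,j\in I_a}\omega^d\psi\big(\omega O_a'(z_i-z_j)\big).$$

All terms are nonnegative, and each pair from a common group contributes $\omega^d\psi(0)$. A small $Q_a$ therefore forces many groups, which gives the first entry of $\hat G_a$. The second entry improves the constant when $Q_a$ is as small as it would be for evenly spread types.

### 2.3 Asymptotic Properties

The pair count can be estimated although its resolution $1/\omega$ is finer than the noise in $\hat z_i$.

**Proposition 2.2** *Under Assumption 1, there is $c>0$ such that, w.p.a.1 and uniformly, $|\hat Q_a/Q_a-1|\le N^{-c}$ for every anchor with $n_a\ge N/\ell$.*

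We can now state the main result.

**Theorem 2.3 (Sharp Threshold)** *Fix $\varepsilon\in(0,1)$.*

*(a) Under Assumption 1, $\Pr(\hat G\le G^0)\to1$ uniformly.*

*(b) Under Assumption 2, $\hat G\ge\big((1-\varepsilon)^{d+1}-o_p(1)\big)G^*$.*

*(c) Let Assumption 2 hold with i.i.d. $\mathcal N(0,\sigma^2)$ errors. There is a mixture of models whose total variation distance from the law of the data tends to zero, and in which every model has the same error distribution, satisfies Assumption 1 for a large enough constant $M$, and has $G^0\le(1+\varepsilon)G^*$.*

**Corollary 2.4 (Testing the Grouping Assumption)** *Consider $H_0:G^0\le G_N$ within Assumption 1.*

*(a) The test $\mathbb 1\{\hat G>G_N\}$ has size tending to zero. If Assumption 2 holds, $\limsup G_N/G^*<1$ and $\varepsilon$ is small enough, then its power tends to one.*

*(b) In the setting of Theorem 2.3(c), if $\liminf G_N/G^*>1$, then the power of every test is at most its size plus $o(1)$.*

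Take $G_N=\sqrt T$. This null eventually contains every model satisfying Assumption 1 with a fixed but unknown number of groups, and $G_N/G^*\to0$. Rejecting when $\hat G>\sqrt T$ thus answers Mugnier's question with no prior bound on $G^0$.

Theorem 2.3(a) does not require $d$ to be the true dimension. One may therefore maximize $\hat G$ over any fixed finite set of values of $d$ that satisfy Assumption 1(a).

Gaussian errors are least favorable under Assumption 2(c). We do not claim that $G^*$ is the limit for each other error distribution. The null models in Theorem 2.3(c) have groups that approach each other, as they must when a growing number of groups lies on a bounded manifold.

## 3 Including Covariates

We return to (1.1). As in Mugnier (2022), a preliminary slope estimator is taken as given, though we need a slightly faster rate.

**Assumption 3** *The covariates and effects are jointly independent of the errors, and $|x_{it}|\le M$. An estimator $\hat\theta^1$ computed from the training units satisfies $|\hat\theta^1-\theta^0|\le T^{-1/2-\eta}$ w.p.a.1, uniformly over the models considered. Under Assumption 2, the vectors $(\lambda_i,x_{i1},\dots,x_{iT})$ are independent across $i$.*

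**Corollary 3.1** *Under Assumption 3, Theorem 2.3(a)–(b) holds for $\hat G$ computed from $y_{it}-x_{it}'\hat\theta^1$.*

Theorem 2.3(c) applies unchanged with nonrandom covariates, so the threshold remains sharp.

## 4 Conclusion

Under our assumptions, pairwise differencing tests the grouping assumption up to the threshold (1.2), and with Gaussian errors no method goes further. The threshold grows slowly: with one-dimensional types, doubling it takes about four times as many periods. Our results are asymptotic, and the tuning sequences were chosen to simplify the proofs. We have not studied finite-sample performance or panels with $T^{d/2}\ge N^{1-o(1)}$.

## A Appendix

Throughout, $N$ is large, and $c,C$ are positive constants that may change from line to line. *Negligible* means $O(N^{-k})$ for every $k$. Let $\Theta(x)=(1+|x|)^{-d-1}$. Integration by parts gives, for every Schwartz function $g$,

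$$\Big|\int g(\xi)e^{2\pi\mathrm i\xi'x}d\xi\Big|\le C\,\Theta(x)\sum_{|\beta|\le d+1}\int|\partial^\beta g|.\tag{A.1}$$

### A.1 Rules and Proof of Proposition 2.1

**Lemma A.1** *(i) Every rule gives mass at most $C$ to every unit ball.*

*(ii) For every rule $\Pi$, every $\vartheta<1$ and every Schwartz function $\varphi$,*

$$\sup_x\Big|\int\varphi(\cdot-x)\,d\Pi-\int\varphi\Big|\le C_\vartheta\sum_{|\beta|\le d+1}\int_{|\xi|\ge\vartheta}|\partial^\beta\widehat\varphi|.$$

*In particular, this is $O(R^{-k})$ for every $k$ if $\varphi=b(\cdot/R)$ with $b$ in a bounded subset of $C_c^\infty$.*

*(iii) For every bounded open set $E$, some rule has at most $\kappa_d|E|$ support points in $E$.*

*Proof.* For (i), integrate translates of $\psi(\cdot/C)$ with $C$ large.

For (ii), split $\widehat\varphi$ with a smooth cutoff that equals one on $B_\vartheta$ and is supported in the open unit ball. The inner part is integrated exactly. The outer part is bounded using (A.1) and (i).

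For (iii), take a rule with $m(R)\le\kappa_dR^d$ support points in $C_R$. Averaged over the translates of $E$ inside $C_R$, the count is at most $(1+o(1))\kappa_d|E|$ as $R\to\infty$. Counts are integers, so a translate of this rule works for large $R$. ∎

**Proof of Proposition 2.1.** Let a lattice have no nonzero vector shorter than one. By Poisson summation, suitable equal masses on its dual lattice form a rule. The density of that rule's support equals the covolume of the original lattice. This gives the upper bound.

For the lower bound, replace $f$ by $f(\cdot/\vartheta)$ with $\vartheta<1$, which multiplies $\widehat f(0)/f(0)$ by $\vartheta^d$. Let $\Pi$ attain $m(R)$, take a nonzero $0\le\chi\in C_c^\infty(C_1)$, and put $\nu=\chi(\cdot/R)\Pi$. Lemma A.1(ii), used with $(1+\vartheta)/2$, gives $\widehat\nu(\xi)=R^d\widehat\chi(R\xi)+O(R^{-k})$ uniformly on $B_\vartheta$. By Cauchy–Schwarz and the sign conditions,

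$$\frac{\widehat f(0)\,\widehat\nu(0)^2}{m(R)}\le\iint\widehat f(x-y)\,d\nu\,d\nu\le\int_{B_\vartheta}f|\widehat\nu|^2=(f(0)+o(1))R^d\int\chi^2.$$

Let $R\to\infty$, then $\chi\uparrow\mathbb 1_{C_1}$ and $\vartheta\uparrow1$.

The choice $f=\widehat\psi$ gives $\kappa_d\ge(\int\phi)^2>0$. For $d=1$, this tends to one as $\phi$ approaches the indicator of $(-1/2,1/2)$. Cohn and Elkies (2003) give admissible functions with $2^{-d}f(0)/\widehat f(0)$ at most $0.28868$ for $d=2$ and $0.18616$ for $d=3$. After rescaling, the functions of Viazovska (2017) and Cohn et al. (2017) have $\widehat f(0)/f(0)=2^{-4}$ and $2^{-24}$. The hexagonal, face-centered cubic, $E_8$ and Leech lattices give the stated upper bounds. ∎

**Lemma A.2** *For every $\varepsilon>0$ there is $\delta>0$ with the following property. Let $\nu$ be a probability measure on a ball $B\subset\mathbb R^d$ of radius $\rho$. If $\omega\rho\ge1/\delta$ and*

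$$|B|\iint\omega^d\psi(\omega(x-y))\,d\nu\,d\nu\le1+\delta,$$

*then $\nu$ has at least $(1-\varepsilon)\kappa_d\omega^d|B|$ support points.*

*Proof.* Fix $R$ with $m(R)\ge(1-\varepsilon/2)\kappa_dR^d$.

**Step 1: near-rules.** We claim that, for some $\delta_0>0$, every positive measure $\Pi$ with $\int|\Pi*\psi-1|\,\Theta\le\delta_0$ has at least $m(R)$ support points in $C_R$.

Otherwise there are counterexamples $\Pi_k$ for which this integral tends to zero. Since $\psi*\Theta\ge c\,\Theta$, the numbers $\int\Theta\,d\Pi_k$ are bounded. A subsequence therefore converges to a measure $\Pi$, vaguely and against Schwartz functions. Fatou's lemma gives $\Pi*\psi=1$ almost everywhere.

If $\widehat\varphi$ is smooth and supported in the open unit ball, then $\varphi=\psi*\varphi_1$ with $\widehat\varphi_1=\widehat\varphi/\widehat\psi$. Hence $\int\varphi\,d\Pi=\int\varphi_1=\int\varphi$, and $\Pi$ is a rule. But the number of support points in an open set is lower semicontinuous under vague convergence. So $\Pi$ has fewer than $m(R)$ support points in $C_R$, a contradiction.

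**Step 2: averaging.** Rescale so that $\omega=1$, and put $\Pi=|B|\nu$. Let $B'$ be the ball concentric with $B$ of radius $\rho+\sqrt\rho$. All limits below are as $\delta\to0$.

Since $\widehat\psi^2\le\widehat\psi$, we have $\int(\Pi*\psi)^2\le(1+\delta)|B|$. Also $\int_{B'}\Pi*\psi=(1-o(1))|B|$ and $|B'|=(1+o(1))|B|$. Hence

$$\int(\Pi*\psi-\mathbb 1_{B'})^2=o(|B|).$$

The average over $x\in B$ of $\int|\Pi*\psi(x+u)-1|\,\Theta(u)\,du$ is therefore $o(1)$. By Step 1, $x+C_R$ contains at least $m(R)$ support points for all $x\in B$ outside a set of volume $o(|B|)$. Integrating over $x$, the total number of support points is at least $(1-o(1))|B|\,m(R)/R^d$. ∎

### A.2 Proof of Proposition 2.2

By Berbee's (1979) coupling lemma, the joint law of the error blocks of units in $\mathcal R$ is within total variation $NTMe^{-\ell^\eta}$ of the product of their marginal laws. This is negligible. We therefore treat these blocks as independent in Sections A.2–A.4. Given the splits and the training data, let

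$$V_i=T\,\mathrm{Var}(\hat z_i)=\frac1{(1-\tau)^2T}\sum_{b\in\mathcal B}\mathrm{Var}(u_{ib}).$$

**Step 1: pilot estimates.** We show that, w.p.a.1 and uniformly,

$$\max_{i\in\mathcal R}\big(|\tilde z_i-z_i|+\|\hat V_i-V_i\|\big)\le N^{-c}.\tag{A.2}$$

The probability that some unit loses all three of its neighbors in Assumption 1(c) to the training set is $O(N\cdot N^{-3/2})$. So we may assume that each $i\in\mathcal R$ has such a neighbor $i'\in\mathcal R$. Condition on the training set and its data.

Suppose that the $X_b$ are independent across blocks and that each of their absolute moments is at most $N^{o(1)}$. Rosenthal's and Markov's inequalities give $|T^{-1}\sum_b(X_b-\mathbb EX_b)|\le T^{-1/3}$ outside an event of negligible probability. We apply this entrywise to polynomially many sums, including the pilot indicator in $X_b$.

Let $\langle a,a'\rangle_*=T^{-1}\sum_ta_ta'_t$, summing over all periods that lie in blocks. Up to errors $O(T^{-1/4})$, simultaneously for all distinct $i,j,k,l\in\mathcal R$,

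$$\tilde z_i\approx z_i,\qquad S_{ijkl}\approx\langle\mu_i-\mu_j,\mu_k-\mu_l\rangle_*,$$

$$\frac{\sum_{b\in\mathcal A}(u_{ib}-u_{jb})u_{ib}'}{\tau(1-\tau)T}\approx V_i+\frac{\sum_b(\mathbb Eu_{ib}-\mathbb Eu_{jb})\,\mathbb Eu_{ib}'}{(1-\tau)T}.$$

The last term has norm at most $N^{o(1)}\|\mu_i-\mu_j\|_*$.

Now take $j=j(i)$. Comparison with $i'$ shows that $\max_{k,l}|S_{ijkl}|\le C(T^{-\eta}+T^{-1/4})$. If $i,j,i',j'$ are not distinct, then $\|\mu_i-\mu_j\|_*\le2T^{-\eta}$. If they are distinct, the choice $(k,l)=(i',j')$ gives $\|\mu_i-\mu_j\|_*^2\le C(T^{-\eta}+T^{-1/4})$. This proves (A.2).

From now on, condition on the splits, the training data and the pilot data, and suppose that (A.2) holds. Then $\omega$, $I_a$, $O_a$ and $\hat V_i$ are fixed, and $\omega=T^{1/2}N^{o(1)}$. Fix an anchor with $n=n_a\ge N/\ell$, drop the index $a$, and put $\Delta_{ij}=\omega O'(z_i-z_j)$.

**Step 2: an envelope.** Partition $\mathbb R^d$ into cubes so small that $\psi\ge\psi(0)/2$ on differences within a cube. Let $n(K)$ count the points $\omega O'z_i$ in cube $K$. The function $\Theta$ is summable over cubes, and $2n(K)n(K')\le n(K)^2+n(K')^2$. Hence

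$$\sum_{i,j}\Theta(\Delta_{ij})\le C\sum_Kn(K)^2\le C\sum_{i,j}\psi(\Delta_{ij})=Cn^2\omega^{-d}Q.\tag{A.3}$$

Since $|z_i|\le2M$, only $O(\omega^d)$ cubes are occupied. Cauchy–Schwarz then gives $Q\ge c$.

**Step 3: bias.** Use the inner product $\langle e,e'\rangle=\mathrm{Re}\int\widehat\psi(\xi/\omega)\,e\,\overline{e'}\,d\xi$, and let

$$e_i(\xi)=\exp\big(2\pi\mathrm i\,\xi'O'\hat z_i+2\pi^2\xi'O'\hat V_iO\xi/T\big),\qquad m_i=\mathbb Ee_i.$$

The $e_i$ are independent, and the integral in $\hat Q$ equals $\langle e_i,e_j\rangle$.

Write $2\pi\omega O'(\hat z_i-z_i)=\sum_{b\in\mathcal B}X_b$. The $X_b$ are independent and centered, and each of their $L^k$ norms is at most $T^{-1/2}N^{o(1)}$. On $|s|\le1$, the function

$$\log\mathbb Ee^{\mathrm is'X_b}+\tfrac12s'\mathrm{Var}(X_b)s$$

and its derivatives up to order $d+1$ are therefore bounded by $T^{-3/2}N^{o(1)}$. Sum over $b$ and use (A.2). This shows that $m_i(\omega s)e^{-2\pi\mathrm i\omega s'O'z_i}-1$ and the same derivatives are $O(N^{-c})$. By (A.1), for all $i$ and $j$, including $i=j$,

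$$\langle m_i,m_j\rangle=\omega^d\big[\psi(\Delta_{ij})+O(N^{-c})\Theta(\Delta_{ij})\big].$$

With (A.3), this gives $\mathbb E\hat Q=(1+O(N^{-c}))Q$. It also gives $\|\bar m\|^2\le2Q$ for $\bar m=n^{-1}\sum_im_i$, and $\|m_i\|^2\le C\omega^d\le CnQ$.

**Step 4: variance.** On $|s|\le1$, the factor $\exp(2\pi^2\omega^2s'O'(\hat V_i+\hat V_j)Os/T)$ and its derivatives up to order $d+1$ are at most $N^{o(1)}e^{(1-\varepsilon)^2L}$. Apply (A.1), the inequality $\Theta(x+u)\le\Theta(x)(1+|u|)^{d+1}$, and the fact that each moment of $\omega|\hat z_i-z_i|$ is at most $N^{o(1)}$. We obtain

$$\mathbb E\langle e_i,e_j\rangle^2\le N^{o(1)}e^{2(1-\varepsilon)^2L}\omega^{2d}\,\Theta(\Delta_{ij}).$$

This also holds for $i=j$ if $e_j$ is replaced by an independent copy.

Let $\Omega_i$ be the covariance operator of $e_i$. Let $\Omega=n^{-2}\sum_i\Omega_i$, and let $H$ be its Hilbert–Schmidt norm. The last display bounds $\mathrm{tr}(\Omega_i\Omega_j)$. Moreover, $\omega^d/n^2=N^{o(1)}e^{-2L}$ by the definition of $L$. Thus (A.3) and $Q\ge c$ give

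$$H^2\le N^{o(1)}e^{2(1-\varepsilon)^2L-2L}Q\le N^{-c}Q^2.$$

With $\zeta_i=e_i-m_i$,

$$\hat Q-\mathbb E\hat Q=\frac1{n^2}\sum_{i\ne j}\langle\zeta_i,\zeta_j\rangle+\frac2n\sum_i\langle\zeta_i,\bar m\rangle-\frac2{n^2}\sum_i\langle\zeta_i,m_i\rangle.$$

The three terms have variances at most $2H^2$, $4H\|\bar m\|^2$ and $4Hn^{-2}\sum_i\|m_i\|^2$. The last bound uses $n^{-2}\Omega_i\le\Omega$. Hence $\mathrm{Var}(\hat Q)\le N^{-c}Q^2$. Chebyshev's inequality and a union bound over the $\ell=N^{o(1)}$ anchors finish the proof. ∎

### A.3 Proof of Theorem 2.3(a)

Work on the events of (A.2) and Proposition 2.2. For an anchor entering $\hat G$, let $G_a$ be the number of groups that meet $I_a$.

Keeping only same-group pairs in $Q_a$ and applying Cauchy–Schwarz gives $Q_a\ge\omega^d\psi(0)/G_a$. So $G_a\ge(1-\varepsilon)\omega^d\psi(0)/\hat Q_a$.

The points $O_a'z_i$, $i\in I_a$, lie in a ball of radius $r+N^{-c}=(1+o(1))r$, and $\omega r\to\infty$. If $|B_r|\hat Q_a\le1+\tau$, Lemma A.2 applies to their empirical measure and gives $G_a\ge(1-\varepsilon)\kappa_d\omega^d|B_r|$. In all cases, $G_a\ge\hat G_a$.

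Members of a group share the same $z_i$, so their pilot coordinates differ by at most $2N^{-c}\le\tau r$. If a group meets exactly $k$ of the sets $I_a$, then $k_i\ge k$ for each of its members in $I$. That group therefore contributes at most one to $\sum_aG_a/\max_{i\in I_a}k_i$. Hence $\hat G\le G^0$. ∎

### A.4 Proof of Theorem 2.3(b)

A ball of radius $cT^{-\eta}$ centered in $S$ has probability at least $c'T^{-\eta d}\ge c'N^{-2\eta}$, and $2\eta<1$. So Assumption 1(c) holds w.p.a.1, after enlarging $M$ if needed. Conditioning on the types, we may use (A.2) and Proposition 2.2.

Assumption 2(c) and $\sum_tw_tw_t'\le TI_J$ give $\|V_i\|\le\sigma^2/(1-\tau)^2$. Therefore

$$(1-\varepsilon-o_p(1))\frac{\sqrt{TL}}{2\pi\sigma}\le\omega\le\bar\omega:=\sqrt T\log N.\tag{A.4}$$

**Step 1: the projection is nearly isometric.** Write the $n_1\times T$ training matrix as $Y_\mu+Y_v$, effects plus errors. Then

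$$\mathbb E\|Y_v\|^4\le\sum_{i,j}\mathbb E(v_i'v_j)^2\le Cn_1T^2+\sigma^4n_1^2T=o(n_1^2T^2).$$

Covering $S$ by $J$ sets of vanishing diameter shows that the $(J+1)$th singular value $s_{J+1}(Y_\mu)$ is $o(\sqrt{n_1T})$. With $P=FF'/T$, Weyl's inequality gives

$$\|Y_\mu(I_T-P)\|\le s_{J+1}(Y_\mu)+2\|Y_v\|=o_p(\sqrt{n_1T}).$$

The map $g=(I_T-P)h$ has bounded first and second derivatives in $\|\cdot\|_T$. W.p.a.1, every ball of a given fixed radius centered in $S$ contains a fixed fraction of the training types. If $\|g(\lambda)\|_T\ge c$ at some $\lambda\in S$, a fixed fraction of the rows $g(\lambda_i)$ would thus have component at least $c/2$ along $g(\lambda)$. This contradicts the last display, so $\sup_S\|g\|_T=o_p(1)$. Finite differences inside the convex set $S$, with the bound on second derivatives, show that the first derivatives of $g$ are also uniformly $o_p(1)$.

We have $z_i=Z(\lambda_i)$, where $Z(\lambda)=((1-\tau)T)^{-1}\sum_tw_th_t(\lambda)$, summing over main periods. Only $o_p(T)$ periods lie outside the main blocks or have $w_t\ne F_t$. Hence the first derivatives of $FZ-h$ are uniformly $o_p(1)$ in $\|\cdot\|_T$.

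The matrix $F$ is an isometry from $\mathbb R^J$ into $(\mathbb R^T,\|\cdot\|_T)$. So, w.p.a.1, $Z$ is bi-Lipschitz on $S$ with fixed constants and has bounded second derivatives. Its Jacobian $\dot Z$ satisfies $\dot Z'\dot Z=\Gamma+o_p(1)$ uniformly.

**Step 2: local counts.** Condition on the splits and the training data. The types in $\mathcal R$ remain i.i.d. Put $\rho=p/\sqrt{\det\dot Z'\dot Z}$, which is Lipschitz and bounded away from zero and infinity.

By (A.2) and Taylor's formula, for $i\in\mathcal R$ and $s\in[r,2r]$, the set $\{j:|\tilde z_j-\tilde z_i|\le s\}$ lies between the sets of units whose types belong to the two ellipsoids

$$\{\lambda:|\dot Z(\lambda_i)(\lambda-\lambda_i)|\le s(1\pm Cr)\}.$$

Ellipsoids form a Vapnik–Chervonenkis class. Their empirical frequencies, among the anchors or within $I$, are thus uniformly accurate to $O_p(\ell^{-1/2})$. This is smaller than any power of $r$.

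Call an anchor *interior* if its type is at distance at least $\tau$ from $\partial S$. W.p.a.1, for all interior anchors,

$$n_a=(1+O(r))\,|I|\,\rho(\lambda_a)|B_r|,\qquad\max_{i\in I_a}k_i\le(1+o(1))\,\ell\rho(\lambda_a)|B_r|.\tag{A.5}$$

In particular $n_a\ge N/\ell$.

The vectors $\tilde z_{a'}-\tilde z_a$ that define $O_a$ lie within $O(r^2)$ of the range of $\dot Z(\lambda_a)$. By the same frequency bound, along each direction of this range a fixed fraction of them has component at least $cr$. Their second-moment matrix is thus within $O(r^3)$ of a matrix with this range and with nonzero eigenvalues at least $cr^2$. By the Davis–Kahan theorem, the range of $O_a$ makes an angle $O(r)$ with that of $\dot Z(\lambda_a)$.

**Step 3: pair counts.** Let $E_a$ be the outer ellipsoid of an interior anchor, with $s=r$. Condition also on the anchors' types and data, which fixes $O_a$ and $E_a$. By Step 2, $O_a'Z$ is injective on $E_a$ and maps the measure $p\mathbb 1_{E_a}d\lambda$ to one with density at most $(1+Cr)\rho(\lambda_a)$.

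Pair sums increase with the set of units because $\psi\ge0$. They increase with $\omega$ because $\widehat\psi$ is nonincreasing in the radius. Hence

$$\frac{n_a^2Q_a}{|I|^2}\le\frac1{|I|^2}\sum_{i,j\in I}\mathbb 1\{\lambda_i,\lambda_j\in E_a\}\,\bar\omega^d\psi\big(\bar\omega O_a'(z_i-z_j)\big).$$

The diagonal contributes $O(\bar\omega^d/N)=O(N^{-c})$, by Assumption 1(a). The rest is a U-statistic with mean at most $(1+Cr)\rho(\lambda_a)^2|B_r|$ and variance $O(N^{-1}+\bar\omega^dN^{-2})$. Chebyshev's inequality, a union bound and (A.5) give $|B_r|Q_a\le1+O(r)$. Since $r=\tau^2$, Proposition 2.2 yields $|B_r|\hat Q_a\le1+\tau$ for all interior anchors, w.p.a.1.

By (A.5) and the law of large numbers,

$$\hat G\ge(1-\varepsilon-o_p(1))\,\kappa_d\,\omega^d\,\frac1\ell\sum_{a\text{ interior}}\frac1{\rho(\lambda_a)}=(1-\varepsilon-o_p(1))\,\kappa_d\,\omega^d\,\mathrm{Vol}.$$

Now apply (A.4). ∎

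### A.5 Proof of Theorem 2.3(c)

Let $\varphi_\lambda$ be the density of $\mathcal N(h(\lambda),\sigma^2I_T)$ and let $q=\int\varphi_\lambda\,p(\lambda)d\lambda$. The data have density $q^{\otimes N}$. We replace $p$ by a random measure with few atoms.

**Step 1: the likelihood of one unit.** For $y\in\mathbb R^T$, put $\Lambda(\lambda)=\log\varphi_\lambda(y)$. Let $\hat\lambda$ maximize $\Lambda$ on $S'$, and put $H=-\nabla^2\Lambda(\hat\lambda)/T$. Let $\mathcal Y$ be the set of $y$ such that $\|y\|_T\le C$, $\hat\lambda$ is within $T^{-1/3}$ of $S$, and

$$\|H-\Gamma(\hat\lambda)/\sigma^2\|\le T^{-1/4},\qquad\Lambda(\lambda)\le\Lambda(\hat\lambda)-cT|\lambda-\hat\lambda|^2\ \text{ on }S'.$$

We claim that under $\varphi_{\lambda_0}$, uniformly in $\lambda_0\in\overline S$, outside an event of negligible probability,

$$y\in\mathcal Y\quad\text{and}\quad|\hat\lambda-\lambda_0|\le CT^{-1/2}\log N.\tag{A.6}$$

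Write $y=h(\lambda_0)+e$. Outside such an event, $\|e\|_T\le2\sigma$ and $\sup_{S'}|e'\partial^\beta h|\le\sqrt T\log N$ for $|\beta|\in\{1,2\}$. The latter follows from Gaussian tail bounds on a grid of mesh $1/T$. Moreover,

$$\sigma^2\big(\Lambda(\lambda)-\Lambda(\lambda_0)\big)=e'\big(h(\lambda)-h(\lambda_0)\big)-\tfrac T2\|h(\lambda)-h(\lambda_0)\|_T^2.$$

This is at most $-cT|\lambda-\lambda_0|^2$ when $|\lambda-\lambda_0|\ge CT^{-1/2}\log N$. Within distance $T^{-1/3}$ of $\lambda_0$, its Hessian is $-T(\Gamma(\lambda_0)+O(T^{-1/3}))$. These two facts give (A.6).

For $y\in\mathcal Y$, we have $\nabla\Lambda(\hat\lambda)=0$, and each derivative of $\Lambda$ is $O(T)$. Thus $\varphi_\lambda(y)\ge c\,\varphi_{\hat\lambda}(y)$ whenever $|\lambda-\hat\lambda|\le T^{-1/2}$. Integrating over $\lambda\in S'$ and $y\in\mathcal Y$ gives

$$\int_{\mathcal Y}\varphi_{\hat\lambda}(y)\,dy\le CT^{d/2}\le N.\tag{A.7}$$

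Put $w=\sqrt T(\lambda-\hat\lambda)$. For each $y\in\mathcal Y$ there is a polynomial $P_y$, with degree and coefficients bounded by a constant, such that

$$\sup_{\lambda\in S'}\big|\varphi_\lambda(y)/\varphi_{\hat\lambda}(y)-e^{-w'Hw/2}P_y(w)\big|\le N^{-3}.\tag{A.8}$$

Indeed, both terms are negligible for $|w|>\log N$. For $|w|\le\log N$, the Taylor term of order $j\ge3$ of $\Lambda$ is $O(T^{1-j/2}|w|^j)$. Since $T\ge N^\eta$, it suffices to expand $\Lambda$, and then the exponential of these terms, to a large fixed order.

**Step 2: the boundary.** Fix $\delta\in(0,1)$. Using a smooth cutoff, write $p=p_1+p_2$, where $0\le p_1\in C_c^\infty(S)$ and $p_2\ge0$ vanishes at distance more than $\delta$ from $\partial S$. Cover the support of $p_2$ by at most $C\delta(T/\log N)^{d/2}$ disjoint cubes of side $\sqrt{\log N/T}$.

On each cube, $e^{-w'Hw/2}P_y(w)$ is within $N^{-3}$ of a polynomial of degree $C_0\log N$, for a large constant $C_0$. To see this, write $w=w_0+u$, where $w_0$ corresponds to the center and $|u|\le\sqrt{d\log N}$. Evaluated at $w_0+\zeta u$, the function is entire in $\zeta\in\mathbb C$. It is bounded by $N^C$ on $|\zeta|\le2$, uniformly in $w_0$. By Cauchy's estimate, its Taylor polynomial of degree $k$ has error at most $N^C2^{-k}$ at $\zeta=1$.

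By Carathéodory's theorem, the restriction of $p_2\,d\lambda$ to a cube shares its moments up to degree $C_0\log N$ with a positive measure on at most $C(\log N)^d$ points of its support. Let $\nu_\partial$ be the sum of these measures. It has the same mass as $p_2$ and at most $C_1\delta G^*$ atoms, where $C_1$ does not depend on $\delta$. By (A.6)–(A.8),

$$\Big\|\int\varphi_\lambda\,(d\nu_\partial-p_2\,d\lambda)\Big\|_{L^1}\le CN^{-2}.\tag{A.9}$$

**Step 3: randomly shifted rules in the interior.** For the rest of this proof, put

$$\omega=(1+\delta)\frac{\sqrt{TL}}{2\pi\sigma},\qquad R=N^\gamma,\qquad s=R/\omega,\qquad0<\gamma<\min\{\delta/d,\eta/4\}.$$

Then $s\to0$ and $s\sqrt T\ge N^{\gamma/2}$. Choose $0\le\chi\in C_c^\infty(C_{1+\delta})$ with $\sum_{k\in\mathbb Z^d}\chi(\cdot-k)=1$. Put $a_k(\lambda)=p_1(\lambda)\chi(\lambda/s-k)$, and keep only the $O(s^{-d})$ indices with $a_k\not\equiv0$. Let $\Gamma_k=\Gamma(sk)$.

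Let $\Pi_k^0$ be the image of a rule under $u\mapsto\Gamma_k^{-1/2}u/\omega$, divided by $\omega^d\sqrt{\det\Gamma_k}$. By Lemma A.1(iii), we can choose the rule so that $\Pi_k^0$ has at most

$$\kappa_d\,\omega^d\sqrt{\det\Gamma_k}\,(1+2\delta)^ds^d$$

support points in $s(k+C_{1+2\delta})$. Let the $U_k$ be independent, with a common density in $C_c^\infty(C_\delta)$. Let $\Pi_k$ be $\Pi_k^0$ shifted by $sU_k$, and define

$$\nu_U=\nu_\partial+\sum_ka_k\Pi_k.$$

By a Riemann sum, $\nu_U$ has at most

$$\big((1+\delta)^d(1+2\delta)^d+C_1\delta+o(1)\big)G^*$$

atoms for every $U$. Choose $\delta$ so that this is eventually below $(1+\varepsilon)G^*$.

**Step 4: the error in one cell.** Let $\Delta_k(y)=\int\varphi_\lambda(y)a_k(\lambda)(d\Pi_k-d\lambda)$ and $\mathcal Y_k=\{y\in\mathcal Y:\hat\lambda\in s(k+C_3)\}$. Uniformly in $k$ and $U$, the quantities

$$\int\Delta_k\,dy,\qquad\|\mathbb E_U\Delta_k\|_{L^1},\qquad\int_{\mathcal Y_k^c}|\Delta_k|\,dy\tag{A.10}$$

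are negligible. For the first, apply Lemma A.1(ii) to $a_k$, which is smooth at scale $R$ in the coordinate $u$. For the second, the same lemma applied to the density of the shift shows that $\mathbb E_U\Pi_k$ has a density negligibly different from one. The third follows from (A.6), which also gives $\int_{\mathcal Y_k}q\le Cs^d$.

Next we show that

$$|\Delta_k|\le Dq\ \text{ on }\mathcal Y_k,\qquad D:=e^{-(1+\delta)L/2}.\tag{A.11}$$

Divide $\Delta_k$ by $\varphi_{\hat\lambda}(y)$ and insert (A.8). Then replace $a_k$ by its Taylor polynomial at $\hat\lambda$ of a large fixed degree $K$. The remainder is $O((|w|/(s\sqrt T))^{K+1})$. By Lemma A.1(i), the two replacements cost $O(N^{-3})$.

In the coordinate $u=\omega\Gamma_k^{1/2}(\lambda-\hat\lambda)$, the integrand is now a polynomial with bounded degree and coefficients, multiplied by $e^{-u'\Sigma^{-1}u/2}$, where

$$\Sigma=\frac{\omega^2}T\,\Gamma_k^{1/2}H^{-1}\Gamma_k^{1/2}=\frac{(1+\delta)^2L}{4\pi^2}\,(I_d+o(1)).$$

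Its Fourier transform is $e^{-2\pi^2\xi'\Sigma\xi}$ times a polynomial of bounded degree with coefficients at most $(\log N)^C$. Apply Lemma A.1(ii) with $\vartheta<1$ such that $\vartheta^2(1+\delta)>1$. This gives

$$|\Delta_k(y)|/\varphi_{\hat\lambda}(y)\le o(T^{-d/2}D)+O(N^{-3}).$$

On $\mathcal Y_k$, the point $\hat\lambda$ stays a fixed distance inside $S$, so $q(y)\ge cT^{-d/2}\varphi_{\hat\lambda}(y)$. Since $D\ge N^{-1}$ and $T^{d/2}\le N$, (A.11) follows.

**Step 5: the second moment.** Center the errors twice:

$$\tilde\rho_k=\mathbb 1_{\mathcal Y_k}\big(\Delta_k/q-\mathbb E_q[\Delta_k/q\mid\mathcal Y_k]\big),\qquad\rho_k=\tilde\rho_k-\mathbb E_U\tilde\rho_k.$$

The function $\rho_k$ depends on $U$ only through $U_k$. It vanishes outside $\mathcal Y_k$, is bounded by $4D$, and has mean zero in each of $y$ and $U_k$. The sets $\mathcal Y_k$ have bounded overlap, so $q_U=q(1+\sum_k\rho_k)$ is a probability density.

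By (A.10), the mass of $\nu_U$ is negligibly different from one. Let $\bar\nu_U$ be its normalization. By (A.9) and (A.10), $\int\varphi_\lambda\,d\bar\nu_U$ is within $O(N^{-2})$ of $q_U$ in $L^1$. Their $N$-fold products are thus within $O(N^{-1})$, and it suffices to compare $\mathbb E_Uq_U^{\otimes N}$ with $q^{\otimes N}$.

Let $\rho_k'$ be built from an independent copy of $U$. The chi-square divergence satisfies

$$1+\chi^2\big(\mathbb E_Uq_U^{\otimes N},q^{\otimes N}\big)=\mathbb E\Big(1+\sum_{k,k'}\mathbb E_q[\rho_k\rho_{k'}']\Big)^N\le\mathbb E\exp\Big(N\sum_{k,k'}\mathbb E_q[\rho_k\rho_{k'}']\Big).$$

At most $5^d$ offsets $k'-k$ contribute. For each offset, the $O(s^{-d})$ terms are independent, centered and bounded by $CD^2s^d$. Hölder's inequality across offsets and Hoeffding's lemma bound the right side by $\exp(CN^2D^4s^d)$. Finally, $N^2T^{-d/2}=e^{2L}$, so

$$N^2D^4s^d\le Ce^{-2\delta L}R^d\le CN^{-\delta+\gamma d}\to0.$$

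Thus drawing $U$, and then i.i.d. types from $\bar\nu_U$, produces data whose law is within $o(1)$ of $q^{\otimes N}$ in total variation.

**Step 6: no unit is isolated.** Fix a small $c>0$. Under $q^{\otimes N}$, w.p.a.1 each estimate $\hat\lambda(y_i)$ has three others within $cT^{-\eta}$. This follows from (A.6) and the first paragraph of Section A.4. The event depends only on the data, so it also holds w.p.a.1 under the mixture. By (A.6) again, the types drawn from $\bar\nu_U$ satisfy Assumption 1(c) w.p.a.1. Conditioning the mixture on this event changes its law by $o(1)$. ∎

### A.6 Proofs of Corollaries 2.4 and 3.1

Corollary 2.4(a) follows from Theorem 2.3(a)–(b). For part (b), take $\varepsilon$ with $(1+\varepsilon)G^*\le G_N$ for large $N$. The rejection probability of any test under the mixture of Theorem 2.3(c) is at most its size, and differs from its power by $o(1)$.

For Corollary 3.1, condition on the effects, the covariates and the training data. The residuals follow the model of Section 2 with effects $\mu_{it}+x_{it}'(\theta^0-\hat\theta^1)$. W.p.a.1, these are uniformly within $MT^{-1/2-\eta}$ of $\mu_{it}$. Section A.2 therefore applies to them, with changed constants.

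Replacing these effects by $\mu_{it}$ moves each $z_i$ by $O(T^{-1/2-\eta})$, and so each $\Delta_{ij}$ by $O(N^{-c})$. We have $|\psi(x+u)-\psi(x)|\le C|u|\Theta(x)$ for $|u|\le1$. By (A.3), $Q_a$ changes by a factor $1+O(N^{-c})$. Hence (A.2) and Proposition 2.2 hold with $z_i$ and $Q_a$ defined from the true effects.

Section A.3 uses nothing else. In Section A.4, the training matrix acquires an extra term of norm $o_p(\sqrt{n_1T})$, which is absorbed in $Y_v$. The conditioning steps there remain valid because units are independent. ∎
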